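# A TIGHT PROCESSOR BOUND FOR TWO-VARIABLE LEONTIEF PROGRAMS, ASSUMING THAT ITERATION IS SEQUENTIAL

Claude

*Autonomous unpublished manuscript*

We show that a computation with $S$ bits of memory and polynomially many steps can be encoded, by a fast parallel reduction, as an acyclic generalized transshipment problem with one demand and of length $2^{O(\sqrt S)}$. Suppose that iterating a function on $S$ bits cannot be greatly accelerated with fewer than $2^{\Omega(S)}$ processors. Then $N^{\Theta(\log N)}$ processors are necessary and sufficient to solve such problems of length $N$ in polylogarithmic time, and the same holds for systems with two variables per inequality. Under the same hypothesis, polynomially many processors need time $2^{\Omega(\sqrt{\log N\log\log N})}$.

---

This paper concerns the following dual linear programs (LPs), with rational data and an $m\times n$ matrix $A$.

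**Problem P**

Minimize $c^Tx$ subject to $Ax=b,\ x\ge 0$.

**Problem D**

Maximize $b^Ty$ subject to $A^Ty\le c$.

We call them *two-variable Leontief programs* if $b\ge0$ and each column of $A$ has at most two nonzero entries, at most one of which is positive. The class contains the generalized transshipment problems whose demands have one sign. We write $N$ for the length of an instance in bits.

Adler and Cosares (1991) solved this class in strongly polynomial time, using the algorithm of Megiddo (1983) for systems with two variables per inequality. They asked how much further Leontief structure could be exploited. Strong polynomiality no longer singles out their class. Dadush et al. (2024) established it for all LPs with two nonzero entries per column, and an algorithm for all LPs has recently been announced by OpenAI (see Li, Tang and Fang 2026).

In parallel computation, however, the class lies on the boundary of what is understood. If $b$ may have both signs, the problem includes maximum flow and is P-complete (Goldschlager, Shaw and Staples 1982). If a column may have three nonzero entries, it includes a P-complete Markov decision problem (Papadimitriou and Tsitsiklis 1987). In contrast, Lueker, Megiddo and Ramachandran (1990) solve systems with two variables per inequality in polylogarithmic time on $N^{O(\log N)}$ processors. They did not know whether this bound is tight. Whether polynomially many processors suffice, that is, whether the problem is in NC, is listed as open by Greenlaw, Hoover and Ruzzo (1995). A P-completeness proof cannot be expected, since it would place P in polylogarithmic space.

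We determine the number of processors, up to a constant factor in the exponent, under a hypothesis on iterated functions. The main step is unconditional: $k^d$ iterations of a function on $k^2$ bits, where $k^d\le 2^k$, reduce to one two-variable Leontief program of length $2^{O(dk)}$. Hence any polylogarithmic algorithm with $N^{o(\log N)}$ processors would parallelize every polynomial-time, linear-space computation with subexponentially many processors. If iteration is sequential in the sense of Section 1.4, then parallel time $t$ requires

$$2^{\Omega\left((\log N\,\log\log N/\log t)^2\right)}$$

processors, for $t$ between $\log N$ and $2^{\beta\sqrt{\log N\log\log N}}$, where $\beta>0$ is a constant. Some hypothesis is needed at present, because an unconditional bound of this kind would separate NC from P.

Section 1 describes the networks we use, a parametric shortest path construction, and the hypothesis. Section 2 gives the reduction and the lower bounds. Section 3 discusses consequences and what remains open.

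## 1. PRELIMINARIES

### 1.1. Notation

We measure parallel time and processors by the depth and size of Boolean circuits of fan-in two. We write $\log$ for the logarithm to base 2.

For an affine function $h(y)=\gamma y+c$, let $|h|=|\gamma|+|c|$. The identity function is denoted by $\mathrm{id}$. If $w=\sum_i|h_i-\mathrm{id}|\le1$, then

$$\Big|\,h_r\circ\cdots\circ h_1-\mathrm{id}-\sum_i(h_i-\mathrm{id})\Big|\le e^w-1-w\le w^2. \tag{1}$$

To see this, represent the maps by $2\times2$ matrices, expand the product, and use the maximum row sum norm.

We need one result on arithmetic, due to Chiu, Davida and Litow (2001); see also Hesse, Allender and Barrington (2002).

**Proposition 1.** *The sum and the product of a list of integers, and the integer quotient of two integers, can be computed in space logarithmic in the length of the input.*

Logarithmic space is closed under a fixed number of compositions. It therefore also suffices for composing a list of rational affine maps and for finding polynomially many binary digits of a rational number.

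### 1.2. Networks

A *network* is a layered directed graph with one source in the first layer and one sink in the last. Each arc $e$ joins consecutive layers and carries a map $h_e(y)=\gamma_ey+c_e$ with $\gamma_e>0$. Parallel arcs are allowed. Nodes and arcs that lie on no source–sink path are always discarded.

The map of a path is the composition of the maps of its arcs. Let $F(y)$ be the least value at $y$ of the map of a source–sink path. Then $F(\xi)$ is the optimal value of

$$\text{Maximize } y_{\rm sink}\quad\text{subject to}\quad y_{\rm source}\le\xi,\qquad y_v-\gamma_ey_u\le c_e\ \text{ for each arc } e=(u,v).$$

This is a two-variable Leontief program of the form **D**. The corresponding **P** is an uncapacitated generalized transshipment problem with one unit of demand, also called a generalized shortest path problem.

**Problem GSP**

Given a network and rational numbers $\xi,\zeta$, decide whether $F(\xi)\ge\zeta$.

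Adding the constraint $y_{\rm sink}\ge\zeta$ turns **GSP** into a feasibility problem with two variables per inequality.

The *weight* of a network is the maximum of $\sum_e|h_e-\mathrm{id}|$ over its source–sink paths. The function $F$ is increasing and concave, and it is 2-Lipschitz when the weight is at most $1/2$. Since all maps are increasing, placing networks in series composes their functions. Likewise, replacing an arc by a network has the effect of giving that arc the function of the network.

### 1.3. Parametric Shortest Paths

Fix $k$ and put $W=2^k$. For a word $s=(s_1,\dots,s_j)$ with digits in $\{0,\dots,W-1\}$, define

$$X(s)=\sum_{i=1}^j s_i(4W)^{-i}\in[0,1/3].$$

Let $\Sigma$ be the set of words of length $k$, identified with $\{0,1\}^{k^2}$. On $\Sigma$, the numbers $X(s)$ increase in lexicographic order and are at least $(4W)^{-k}$ apart.

Carstensen (1983) showed that a shortest path can change $n^{\Omega(\log n)}$ times as a parameter varies. Mulmuley and Shah (2001) achieved this with short numbers, and Gajjar and Radhakrishnan (2019) did so in planar graphs. Foschini, Hershberger and Suri (2014) carried the bound over to compositions of affine maps.

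These results constrain algorithms that list all the breakpoints. They do not show that evaluation at one point is hard, and for ordinary shortest paths that task is in NC. We use the following version of the Carstensen–Mulmuley–Shah construction as a device for reading $s$ from a number close to $X(s)$.

**Proposition 2.** *There is a layered graph $G$ with one source, one sink and $2^{O(k)}$ arcs, whose arc costs $\ell_e(y)$ are affine functions with nonpositive slopes and coefficients of length $O(k^3)$. There are also source–sink paths $\pi_s$, for $s\in\Sigma$, and a number $\delta=2^{-O(k^3)}$ with $\delta\le(4W)^{-k}/4$, such that:*

i. *Each layer of arcs has a level in $\{1,\dots,k\}$, and every level occurs. The arcs leaving a node have distinct labels in $\{0,\dots,W-1\}$. The path $\pi_s$ takes label $s_j$ in every layer of level $j$.*

ii. *The sum of $|\ell_e|$ along any path is at most 1.*

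iii. *Let $\ell_s$ be the cost of $\pi_s$. If $|y-X(s)|\le\delta$, then every other source–sink path costs at least $\ell_s(y)+\delta$.*

**Proof.** Put $\delta_j=(4W)^{-j}$. We build graphs $G_0,\dots,G_k$. The first and last layers of $G_j$ each consist of *rows* $0,\dots,(k-j)W$. Each arc has a cost $\ell_e$ and an auxiliary number $w_e$. For each row $i$ and word $s$ of length $j$, there will be a path $\pi(i,s)$ from row $i$ of the first layer to row $i$ of the last, with two properties.

(a) Its cost $\ell_s$ does not depend on $i$, and its numbers $w_e$ sum to $iX(s)$.

(b) If $|y-X(s)|\le\delta_j/4$, every other path from row $i$ to the last layer costs at least $\ell_s(y)+1$.

The graph $G_0$ is a single layer of nodes. To form $G_j$, take three copies of $G_{j-1}$. Give their arcs the costs $K\ell_e+4\chi w_e/\delta_j$, with $\chi=-1,2,-1$ respectively. For each digit $r$, join each last-layer row $i$ of the first copy to row $i+r$ of the second copy. Similarly, join each last-layer row $i$ of the second copy to row $i-r$ of the third. An arc is included whenever both of its rows exist. These new arcs have level $j$, label $r$ and cost $2r^2-4ry/\delta_j$. Restrict the first and last layers to the required rows.

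Choose the integer $K$ so that, on every path and for $|y|\le1$, the cost terms not multiplied by $K$ total at most $(K-1)/2$ in absolute value. For the new auxiliary numbers, keep $w_e$ on the first copy, use $ir\delta_j$ on the new arcs from $i$ to $i+r$, and use zero elsewhere.

Suppose that $|y-X(s,r_0)|\le\delta_j/4$, where $s$ has length $j-1$. Then $|y-X(s)|\le\delta_{j-1}/4$. Consider a path from row $i$ that follows the paths $\pi(\cdot,s)$ in all three copies and takes labels $r$ and $r'$ between them. It crosses the copies in rows $i$, $i+r$ and $i+r-r'$. With $v=(y-X(s))/\delta_j$, its cost is

$$3K\ell_s(y)+2(r-v)^2+2(r'-v)^2-4v^2 .$$

Since $|v-r_0|\le1/4$, the choice $r=r'=r_0$ is cheaper by at least 1 than any other. Let $\pi(i,(s,r_0))$ be this path. A path that deviates inside a copy is also dearer by at least 1, by (b) and the choice of $K$. This proves (b), and (a) follows from the definitions.

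The graph $G_k$ has $3^k-1$ layers of arcs, with at most $(kW+1)W$ arcs in each. One value $K=2^{O(k^2)}$ serves for all $j$, so the coefficients have length $O(k^3)$. Dividing all costs by a power of two of size $2^{O(k^3)}$ gives $G$. ∎

### 1.4. The Iteration Problem

Let $d\ge1$ be an integer with $T=k^d\le2^k$.

**Problem ITER$(k,d)$**

Given $s\in\Sigma$ and a function $f:\Sigma\to\Sigma$, each output bit of which is specified by a branching program with at most $2^k$ nodes, decide whether the first bit of the iterate $f^T(s)$ is 1.

One can apply $f$ repeatedly, which takes $T$ rounds. One can also tabulate $f$ and square the table, which takes $2^{k^2}$ processors. Our hypothesis says that no method is far better than both.

**Hypothesis S.** *There is an $\alpha>0$ such that, for all large $k$ and all $d$ with $T=k^d\le2^k$, every circuit for* **ITER**$(k,d)$ *has size at least $2^{\alpha k^2}$ or depth at least $T^\alpha$.*

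This is a worst-case form, with an exponential processor bound, of the assumption that hash chains are sequential (see Mahmoody, Moran and Vadhan 2011 and Boneh et al. 2018). It is not known to follow from $\mathrm{NC}\ne\mathrm P$. The following standard fact shows that it holds when $f$ is a black box. We include it as evidence and do not use it later.

**Proposition 3.** *Let $f$ be uniformly random. An algorithm that makes $q$ queries to $f$ in $T-1$ rounds finds the first bit of $f^T(s)$ with probability at most $1/2+T(q+T)/|\Sigma|$.*

**Proof.** Put $z_0=s$. Choose $z_1,\dots,z_T$ and a function $f_0$ uniformly and independently. Obtain $f$ from $f_0$ by setting $f(z_{i-1})=z_i$ for all $i$. Up to an event of probability $T^2/|\Sigma|$, this samples $f$ correctly.

Now answer round $j$ using only the first $j$ of these changes. The queries of round $j$ are then independent of $z_j,\dots,z_T$. So all answers agree with $f$, except with probability at most $qT/|\Sigma|$, and the output is independent of $z_T$. ∎

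## 2. ITERATION AS A LEONTIEF PROGRAM

Fix $k,d,T$ and $f$ as above, with $k$ larger than a suitable absolute constant. Put

$$\Lambda=5T^2,\qquad L=k^4\Lambda,\qquad \varepsilon=2^{-L}.$$

Then $\Lambda L=2^{O(k)}$, and every quantity bounded by $2^{O(k^3\Lambda)}$ is at most $\varepsilon^{-o(1)}$ as $k\to\infty$. All implied constants are absolute.

A number $X(s)+u$, with $u$ small, stores the word $s$ and leaves $u$ as working memory. A network that reads $s$ necessarily displaces the points $X(s)$, because its function is concave. We keep track of this displacement. A *clock value* is a multiple of $\varepsilon^\Lambda$ in $[0,\varepsilon]$. For a clock value $\tau$, define

$$C_{\tau,s}(u)=X(s)+u+\tau\,\ell_s\big(X(s)+u\big).$$

This is the number that stores $s$ and $u$ at clock value $\tau$. The map $C_{\tau,s}$ is affine, with slope in $[1-\varepsilon,1]$.

A *message* is a family of affine maps

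$$\psi_z(u)=\lambda\,C_{\Delta,z}^{\pm1}(u/\lambda),\qquad z\in\Sigma, \tag{2}$$

with a fixed sign, a scale $\lambda\in\{1,\varepsilon,\dots,\varepsilon^\Lambda\}$ and a clock value $\Delta$. With the plus sign, it writes $z$ into the working memory at scale $\lambda$. With the minus sign, it erases $z$. In either case, the slope of $\psi_z$ is within $2\Delta$ of 1, and $|\psi_z(0)|\le\lambda$.

### 2.1. One Step

**Lemma 1.** *Let $\theta\in\{\varepsilon,\dots,\varepsilon^\Lambda\}$, and let $\tau$ and $\tau+\theta$ be clock values. Let $(\psi_z)$ be a message, or a constant family of affine maps with coefficients of length at most $k\Lambda L$. Suppose that $|\psi_z-\mathrm{id}|\le\varepsilon\theta$ for all $z$. Then there is a network of weight at most $2\theta$ such that*

$$\big|F(C_{\tau,s}(u))-C_{\tau+\theta,s}(\psi_{f(s)}(u))\big|\le\varepsilon^\Lambda\qquad(s\in\Sigma,\ |u|\le2\varepsilon).$$

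*It has at most $Z=2^{O(k)}$ arcs and coefficients of length $O(\Lambda L)$. Its number of layers depends only on $k$, $d$ and $\theta$.*

**Proof.** Near $X(s)$, we must realize the map $H_s=C_{\tau+\theta,s}\circ\psi_{f(s)}\circ C_{\tau,s}^{-1}$. If $\psi_{f(s)}$ were the identity, this map would be $\mathrm{id}+\theta\,\ell_s\circ(\mathrm{id}+\tau\ell_s)^{-1}$. Hence $|H_s-\mathrm{id}-\theta\ell_s|=O(\varepsilon\theta)$.

A *pass* is a copy of $G$ in which arc $e$ carries the map $\mathrm{id}+\eta\ell_e$. We use $M$ passes in series, with $\eta=\theta/M$. The integer $M\le1/\varepsilon$ is chosen below. Let $R_s$ be the map of $\pi_s$ in one pass, and let $g_s\in[1-\eta,1]$ be its slope. By (1) and Proposition 2, $|R_s^M-\mathrm{id}-\theta\ell_s|\le\theta^2$. Therefore

$$|H_s-R_s^M|=O(\varepsilon\theta). \tag{3}$$

We first describe small corrections, inserted between passes, that remove this discrepancy. We then make the network choose them.

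*The corrections.* Let $I$ be the set of integers $\nu$ with $\varepsilon^{\Lambda+1}\le2^{-\nu}\le\theta\sqrt\varepsilon$. Given a number of magnitude $O(\varepsilon\theta)$, approximate it within $\varepsilon^{\Lambda+1}$. Take the binary digits of the approximation, with its sign attached. This gives *digits* $\omega_\nu\in\{-1,0,1\}$, for $\nu\in I$, such that $\sum\omega_\nu2^{-\nu}$ is within $O(\varepsilon^{\Lambda+1})$ of the number and $\sum|\omega_\nu|2^{-\nu}=O(\varepsilon\theta)$.

Divide the passes into $2|I|$ *rounds* of $Q>\Lambda$ passes each, so that $M=2|I|Q$.

The first $|I|$ rounds correct the slope. Let $\omega_\nu(s)$ be the digits of $\ln(\mathrm{slope}(H_s)/g_s^M)$, which has magnitude $O(\varepsilon\theta)$ by (3). Fix rationals $\mu_\nu$ of length $O(\Lambda L)$ with $|\ln\mu_\nu-2^{-\nu}|\le\varepsilon^{\Lambda+2}$. At the end of the round assigned to $\nu$, multiply by $\mu_\nu^{\omega_\nu(s)}$.

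Let $H'_s$ be the map of all $M$ passes along $\pi_s$, with these multiplications inserted. Its slope is within $O(\varepsilon^{\Lambda+1})$ of that of $H_s$, and $|H_s-H'_s|=O(\varepsilon\theta)$.

The other $|I|$ rounds correct the constant term. Let $\omega'_\nu(s)$ be the digits of $H_s(0)-H'_s(0)$. A constant added with $a$ passes still to come reaches the sink multiplied by $g_s^a$, which depends on $s$. We cancel this factor with the polynomial

$$q_a(g)=\sum_{j=0}^{\Lambda-1}\binom{a+j-1}{j}(1-g)^j=\sum_{j=0}^{\Lambda-1}w_{a,j}\,g^j,$$

where $q_0=1$. In independent trials with success probability $g$, the number $1-g^aq_a(g)$ is the probability of at least $\Lambda$ failures among the first $a+\Lambda-1$ trials. So, for $a+\Lambda\le M$,

$$0\le1-g_s^aq_a(g_s)\le(M\eta)^\Lambda\le\varepsilon^\Lambda,\qquad\sum_j|w_{a,j}|\le(2M)^\Lambda. \tag{4}$$

Suppose that the round assigned to $\omega'_\nu$ is followed by $a$ passes. For $j=0,\dots,\Lambda-1$, add $\omega'_\nu(s)2^{-\nu}w_{a,j}$ at the point where exactly $a+j$ passes remain. These additions change the value at the sink by $\omega'_\nu(s)2^{-\nu}g_s^aq_a(g_s)$. By (4), the fully corrected map is within $O(\varepsilon^{\Lambda+1})$ of $H_s$.

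*Computing the digits.* Consider a deterministic Turing machine that may query digits of $s$. Its read-only data are $G$, the programs for $f$, the parameters of the lemma, the numbers $\mu_\nu$, the index of the round, and $Q$ in binary. These data have length $2^{O(k)}$.

We claim that the machine can compute the digit for its round in space $O(k)$, with a constant that does not depend on $Q$. It obtains $f(s)$ by following the branching programs, and $\pi_s$ and $\pi_{f(s)}$ by following labels. It then obtains $H_s$ and $R_s$ exactly by Proposition 1. Writing $R_s(y)=gy+c$, we have

$$R_s^Q(y)=y\sum_{j\ge0}\binom Qj(g-1)^j+c\sum_{j\ge1}\binom Qj(g-1)^{j-1}.$$

Since $Q(1-g)\le\varepsilon$ and $Q|c|\le2\varepsilon$, the first $O(\Lambda)$ terms give accuracy $\varepsilon^{\Lambda+3}$. The logarithms of $g_s$ and of the slope of $H_s$ likewise need $O(\Lambda)$ Taylor terms. Finally, $H'_s$ is a composition of $2|I|$ copies of $R_s^Q$ and $|I|$ multiplications. All this is a fixed number of applications of Proposition 1 to lists of total length $2^{O(k)}$, which proves the claim.

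The machine thus has at most $Q_0=2^{O(k)}$ configurations and halts within $Q_0$ steps. Choose $Q=Q_0+\Lambda$. Then $M=2^{O(k)}$, so $M\le1/\varepsilon$ as required.

*The network.* Each pass simulates one step of the machine. For each configuration, take a separate copy of the pass. If the configuration queries $s_j$, split the copy into $W$ branches after one fixed layer of level $j$, according to the label taken there. Treat that label as the answer to the query. Each branch ends at a node representing the next configuration. Halting configurations repeat.

After every pass, insert a layer with one arc per configuration. That arc carries the correction due at this position, using the digit output by the configuration. It carries the identity if no correction is due or the configuration has not halted. At the end of a round, merge all nodes and restart the machine.

The network has $2^{O(k)}$ arcs, and its coefficients and number of layers are as stated. A source–sink path is determined by the $M$ paths of $G$ that it follows. On every such path, (4) shows that the corrections contribute at most

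$$O\big((2M)^\Lambda\big)\sum_{\nu\in I}2^{-\nu}\le\theta\,\varepsilon^{1/2-o(1)}$$

to the weight. The weight is therefore at most $2\theta$.

Let $y=C_{\tau,s}(u)$, so that $|y-X(s)|\le3\varepsilon\le\delta$. By (1), the value of a path at $y$ is

$$y+\eta\cdot(\text{total cost at }y\text{ of its }M\text{ paths of }G),$$

up to an error of $\theta\varepsilon^{1/2-o(1)}$. By Proposition 2, deviating from $\pi_s$ in any pass raises this expression by at least $\eta\delta\ge\theta\varepsilon^{o(1)}$, which exceeds twice the error. So the best path follows $\pi_s$ in every pass. On that path all queries are answered correctly, and the corrections are the intended ones. Its value is $H_s(y)+O(\varepsilon^{\Lambda+1})$. ∎

The next lemma runs an entire network inside the working memory while preserving $s$.

**Lemma 2.** *Let $\theta\in\{\varepsilon,\dots,\varepsilon^\Lambda\}$. Let $\mathcal B$ be a network with $J$ layers of arcs, weight at most $\varepsilon\theta$ and coefficients of length at most $k\Lambda L$. Let $\tau$ and $\tau+J\theta$ be clock values. Then there is a network of weight at most $2J\theta$, with at most $Z$ times as many arcs as $\mathcal B$, such that*

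$$\big|F(C_{\tau,s}(u))-C_{\tau+J\theta,s}(F_{\mathcal B}(u))\big|\le2J\varepsilon^\Lambda\qquad(s\in\Sigma,\ |u|\le\varepsilon).$$

**Proof.** Replace each arc $e$ in layer $j$ by the network of Lemma 1, with clock value $\tau+(j-1)\theta$ and the constant family $h_e$. The replacements have equally many layers, so the result is a network.

Fix a path of $\mathcal B$. By (1), the successive images of $u$ along it have magnitude at most $2\varepsilon$. Lemma 1 therefore applies at each of them, with error at most $\varepsilon^\Lambda$. The rest of the path has weight at most $2J\theta\le2\varepsilon$, so it at most doubles each error. This proves the estimate for each path of $\mathcal B$. Since $C_{\tau+J\theta,s}$ is increasing, we may take the minimum over paths. ∎

### 2.2. Many Steps

To perform $t_1+t_2$ steps, we write $z=f^{t_1}(s)$ into the working memory. We perform $t_2$ more steps there by Lemma 2. We then compute $z$ a second time in order to erase it. This is the compute–uncompute scheme of Bennett (1989).

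The costs are unequal: the first part is only doubled, while the second is enlarged by the factor $Z$. We therefore split $t$ very unevenly, which is what makes the final bound tight.

Call $t$ *admissible* if $t=1$, or if $t=ik^j$ with $2\le i\le k$ and $0\le j<d$. In the second case, put $t_1=(i-1)k^j$ and $t_2=k^j$. Both are admissible. Define

$$n(1)=Z,\qquad n(t)=2n(t_1)+Zn(t_2).$$

Induction on $i$ gives $n(ik^j)\le(2^i-1)Z\,n(k^j)$. Hence, for all admissible $t$,

$$n(t)\le Z(2^kZ)^d=2^{O(dk)}\le\varepsilon^{-o(1)}. \tag{5}$$

**Lemma 3.** *Let $t$ be admissible, let $p\ge1$ be an integer with $p+4t\le4T+1$, and put $\kappa=\varepsilon^{p+4t-1}$. Let $(\psi_z)$ be a message (2) with $\lambda\le\kappa^t$ and $\Delta\le\kappa$. Let $\tau\le\varepsilon-\varepsilon^p$ be a clock value. Then there is a network of weight at most $\varepsilon^p$ such that*

$$\big|F(C_{\tau,s}(u))-C_{\tau+\sigma,s}(\psi_{f^t(s)}(u))\big|\le\varepsilon^{\Lambda-t}\qquad(s\in\Sigma,\ |u|\le\kappa^t),$$

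*where the duration $\sigma$ is a clock value at most $\varepsilon^p$. The network has at most $n(t)$ arcs, all of which come from networks of Lemma 1. For fixed $k$ and $d$, its duration and number of layers depend only on $t$ and $p$.*

**Proof.** For $t=1$, apply Lemma 1 with $\theta=\varepsilon^{p+1}$. This is permitted because $|\psi_z-\mathrm{id}|\le3\varepsilon^{p+3}\le\varepsilon\theta$.

For $t=t_1+t_2$, put $\rho=\kappa^{t_1}$ and $\kappa_1=\varepsilon^{p+4t_1}$. The pair $(t_1,p+1)$ has parameter $\kappa_1\ge\kappa$, and the pair $(t_2,p+4t_1)$ has parameter $\kappa$. Both pairs satisfy the conditions of the lemma.

Apply the lemma to $(t_2,p+4t_1)$, with initial clock value 0 and the message $u\mapsto\psi_z(\rho u)/\rho$. This message has scale $\lambda/\rho\le\kappa^{t_2}$. Let $\sigma_2\le\kappa_1$ be the duration. Multiply all constant terms of the resulting network by $\rho$, and call the new network $\mathcal B$. Its weight is at most $\kappa_1\le\varepsilon^{p+4}$, and its coefficients have length $O(\Lambda L)$. For $z\in\Sigma$ and $|u|\le\kappa^t=\rho\kappa^{t_2}$,

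$$\Big|F_{\mathcal B}\big(\rho\,C_{0,z}(u/\rho)\big)-\rho\,C_{\sigma_2,z}\big(\psi_{f^{t_2}(z)}(u)/\rho\big)\Big|\le\varepsilon^{\Lambda-t_2}. \tag{6}$$

Now place three networks in series. The first starts at clock value $\tau$, and each of the others starts where its predecessor ends.

1. The network for $(t_1,p+1)$ with the message $v\mapsto\rho\,C_{0,z}(v/\rho)$.
2. The network of Lemma 2 for $\mathcal B$, with $\theta=\varepsilon^{p+2}$.
3. The network for $(t_1,p+1)$ with the message $v\mapsto\rho\,C_{\sigma_2,z}^{-1}(v/\rho)$.

Both messages are permitted, because $\rho\le\kappa_1^{t_1}$ and $\sigma_2\le\kappa_1$. By (5), the number $J$ of layers of $\mathcal B$ satisfies $2J\le1/\varepsilon$. So each of the three parts has weight and duration at most $\varepsilon^{p+1}$. All clock values are therefore in the required ranges, and the total weight and duration are at most $\varepsilon^p$. The number of arcs is at most $n(t)$.

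Fix $s$ and $|u|\le\kappa^t$, and put

$$z=f^{t_1}(s),\qquad v_1=\rho\,C_{0,z}(u/\rho),\qquad v_2=\rho\,C_{\sigma_2,z}\big(\psi_{f^t(s)}(u)/\rho\big).$$

Since $|\psi_{f^t(s)}(u)|\le3\kappa^t$ and $X(z)\le1/3$, both $v_1$ and $v_2$ have magnitude at most $\rho$. Thus $u$, $v_1$ and $v_2$ are valid contents of the working memory for the first, second and third parts, respectively.

The first part takes $u$ to $v_1$. The second takes $v_1$ to $v_2$, by (6). The third takes $v_2$ to $\psi_{f^t(s)}(u)$. The three errors total at most $3\varepsilon^{\Lambda-t+1}+2J\varepsilon^\Lambda$, and each is at most doubled by what follows it. The final error is therefore at most $\varepsilon^{\Lambda-t}$. ∎

Apply Lemma 3 with $t=T$, $p=1$, $\tau=0$ and the message $\psi_z(u)=u+\lambda X(z)$, where $\lambda=\varepsilon^{4T^2}$. Taking $u=0$ gives

$$\big|F(X(s))-C_{\sigma,s}\big(\lambda X(f^T(s))\big)\big|\le\varepsilon^{\Lambda-T}\le\varepsilon\lambda .$$

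Let $z^*$ be the first word of $\Sigma$ whose first bit is 1, and put

$$\xi=X(s),\qquad\zeta=C_{\sigma,s}\big(\lambda(X(z^*)-2\delta)\big).$$

The numbers $X(z)$ are at least $4\delta$ apart, the slope of $C_{\sigma,s}$ is at least $1/2$, and $\varepsilon<\delta$. Hence $F(\xi)\ge\zeta$ exactly when the first bit of $f^T(s)$ is 1.

It remains to check that the instance can be built in parallel. The graph $G$ is built in $k$ stages. A network of Lemma 1 is obtained by listing the transitions among $2^{O(k)}$ configurations and doing arithmetic on numbers of length $2^{O(k)}$. This takes size $2^{O(k)}$ and depth $k^{O(1)}$.

The recursion in Lemma 3 has depth at most $dk\le k^2$ and makes $2^{O(dk)}$ calls. Durations and numbers of layers do not depend on the input. We can therefore pass all parameters down the recursion, and then perform the substitutions upward, treating all calls at one depth together. Useless arcs are discarded by transitive closure. The function $f$ is never iterated. This establishes our main result.

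**Theorem 1.** *For all sufficiently large $k$ and all $d\ge1$ with $T=k^d\le2^k$, a circuit of size $2^{O(dk)}$ and depth $k^{O(1)}$ transforms any instance of* **ITER**$(k,d)$ *into an instance of* **GSP** *with the same answer. The new instance has length $2^{O(dk)}$, and each number in it has length $O(k^4T^4)$. The implied constants are absolute.*

**Corollary.** *Suppose that* **GSP** *has circuits of polylogarithmic depth and size $N^{o(\log N)}$. Then there is a single constant $c$ such that every language decidable simultaneously in polynomial time and linear space has circuits of depth $O(S^c)$ and size $2^{o(S)}$ on inputs of length $S$. If* **GSP** *is in* NC*, the size is $2^{O(\sqrt S)}$.*

**Proof.** Take a one-tape machine for the language, and encode its configurations in $k^2=O(S)$ bits. We may arrange that halting configurations repeat and carry the answer in the first bit. Each bit of the next configuration depends on a bounded number of bits of the present one. The running time is at most $k^d$ for a constant $d$. Theorem 1 now gives an instance with $\log N=O(\sqrt S)$. ∎

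The exponent $c$ does not depend on the degree of the running time.

### 2.3. Time and Processors

Assume Hypothesis S. Choose $c_0\ge1$ so that the size and length in Theorem 1 are at most $2^{c_0dk}$ and the depth is at most $k^{c_0}$. Choose $c_1\ge1$ with $\alpha c_1/2\ge c_0+1$, and let $0<\beta\le1/(4c_0c_1)$.

Let $N$ be large and write $h=\log N$. Suppose that a circuit of depth at most $t$ solves **GSP** on all instances of length at most $N$, where $h\le t\le2^{\beta\sqrt{h\log h}}$. Put

$$d=\left\lceil\frac{c_1\log t}{\log h}\right\rceil,\qquad k=\left\lfloor\frac{h}{c_0d}\right\rfloor .$$

Then $d\le2c_1\log t/\log h$, and so

$$k\ \ge\ \frac{h\log h}{4c_0c_1\log t}\ \ge\ \sqrt{h\log h}\ \ge\ d\log k. \tag{7}$$

Thus $k^d\le2^k$, and Theorem 1 produces instances of length at most $N$. Placing the reduction in front of the given circuit adds at most $N$ gates. It yields a circuit for **ITER**$(k,d)$ of depth at most

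$$t+h^{c_0}<t^{c_0+1}\le h^{\alpha d/2}\le k^{\alpha d}.$$

By Hypothesis S, this circuit has at least $2^{\alpha k^2}$ gates. By (7), $k^2\ge h\log h$, so the given circuit has at least $2^{\alpha k^2/2}$ gates. We now apply the first inequality of (7) and decrease $\beta$ if necessary. Together with the upper bound of Lueker, Megiddo and Ramachandran, this gives the following.

**Theorem 2.** *Assume Hypothesis S. There is a $\beta>0$ such that, for large $N$ and $\log N\le t\le2^{\beta\sqrt{\log N\log\log N}}$, every circuit of depth at most $t$ that solves* **GSP** *on instances of length at most $N$ has size at least*

$$2^{\beta(\log N\,\log\log N/\log t)^2}.$$

*In particular, for* **GSP** *and for feasibility with two variables per inequality:*

i. *polylogarithmic time requires $N^{\Omega(\log N)}$ processors, with a constant that depends on the power of the logarithm, and $N^{O(\log N)}$ processors suffice;*

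ii. *polynomially many processors require time $2^{\Omega(\sqrt{\log N\log\log N})}$.*

*The lower bounds also apply to solving two-variable Leontief programs.*

## 3. REMARKS

The hard instances are sequentially trivial. Their networks are acyclic, so one sweep solves them with a linear number of arithmetic operations. They contain no flow-generating cycles and need no parametric search. The obstacle to parallelism is that the best continuation from a node depends on the value with which the node is reached.

The results also apply to Markov decision processes. If the variables in layer $j$ are divided by $4^j$, all multipliers in our networks fall below $1/2$. The equations $y_v=\min_e(c_e+\gamma_ey_u)$ are then the optimality equations of a deterministic finite-horizon process whose discount factor depends on the action. The lower bounds of Theorem 2 hold for this problem under Hypothesis S. With a common discount factor, deterministic processes are in NC (Papadimitriou and Tsitsiklis 1987).

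Under Hypothesis S, the reduction is itself optimal for large fixed $d$. A reduction of size $2^{o(k)}$ and the same depth, followed by the algorithm of Lueker, Megiddo and Ramachandran, would solve **ITER**$(k,d)$ with size $2^{o(k^2)}$ and depth $k^{O(1)}$.

Two questions remain. First, we do not know whether polynomially many processors need time $N^{\Omega(1)}$. Our method stops short of this because each use of Lemma 2 multiplies the size by a factor that grows with the precision. Second, we do not know whether Hypothesis S can be replaced by a separation of standard classes, such as $\mathrm{SC}^2\not\subseteq\mathrm{NC}$.
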